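# Feasibility Iterations for Sequential Linear Programming under an Error Bound: Necessity, Optimal Contraction, and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the zero-order feasibility iterations of Feasible Sequential Linear Programming (FSLP) can be made to converge. Kiessling et al. proved linear convergence, with a rate proportional to the trust-region radius $\Delta$, under strong regularity of a parametric linear program. We add a safeguarding linear program and obtain such a rate under a local error bound alone. The error bound is also necessary for local convergence. With a suitable weight, each step contracts the constraint violation by the factor $(2+o(1))\zeta L\Delta$, where $\zeta$ is the error bound constant and $L$ is the Lipschitz constant of the Jacobian. The constant $2$ is optimal. The estimates are uniform in the linearization point. As a consequence, FSLP with a slightly relaxed outer subproblem has only KKT limit points, even where the Mangasarian–Fromovitz condition fails. An example shows that the original algorithm can converge to a non-stationary point although the active constraint gradients are linearly independent everywhere.

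## I. Introduction

We consider Nonlinear Programs (NLP) of the form

$$
\min_{w\in\mathbb R^n}\; c^\top w\quad\text{s.t.}\quad g(w)=0,\quad Aw+b\le 0. \tag{1}
$$

Nonlinear objectives and inequalities reduce to this form through slack variables. In real-time optimal control, a solver may be interrupted before it has converged, so it is desirable that all its iterates be feasible.

In [16], Wright and Tenny gave a trust-region framework in which each trial step is moved back to the feasible set. They assume an error bound, which guarantees that a short correction exists, and leave open how to compute it for a general NLP. In [9], Kiessling et al. introduced FSLP, which computes the correction by solving a sequence of Linear Programs (LP) with a fixed Jacobian. These feasibility iterations build on [2] and [17].

The main result of [9], its Theorem 2, assumes *strong regularity*: the inner LP has a unique solution that is Lipschitz continuous in small perturbations of its equality constraints. The conclusion is linear convergence to a feasible point at a rate proportional to $\Delta$. In [8], Anderson acceleration is analyzed under the same assumption. The analysis of zero-order methods in [7] assumes the linear independence constraint qualification (LICQ), strict complementarity, and second-order sufficiency. In [10], infeasible inner LPs and small radii are identified as practical weaknesses, and exact feasibility is given up.

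Error bounds are a known substitute for regularity in methods that update the Jacobian. The closest to ours are the LP-Newton method [5], which also balances the linearized residual against the step length in an LP, and the Levenberg–Marquardt method of [6], which uses each Jacobian twice. In [11], it is shown that a restoration map implies an error bound if it contracts the residual uniformly and its steps are bounded by a multiple of the residual.

We keep one Jacobian for the whole inner loop. The step of [9] is taken when it exists and is short, and an elastic LP is solved otherwise. This improves [9, Theorem 2] in four ways.

1. **Weaker hypothesis.** A local error bound replaces strong regularity (Theorem 2). Constraints may be redundant, and LP solutions need not be unique. The result of [9] is a special case (Corollary 2).
2. **Necessity.** If the error bound fails, there are infeasible points arbitrarily close to the linearization point at which no step of any length reduces the linearized residual (Theorem 3).
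3. **Optimal rate.** The contraction factor is explicit, and its leading constant cannot be improved (Theorem 4).
4. **Uniformity.** The admissible radius and the rate are uniform on compact sets. This yields global convergence and a complexity bound (Theorem 1). The original iterations lack this uniformity, and global convergence can fail for them (Theorem 5).

Section II treats the outer algorithm. Section III contains the inner iterations and the main results. Section IV gives two examples, and Section V concludes.

## II. Feasible Sequential Linear Programming

This section fixes the notation, describes the outer algorithm, and derives its global convergence from an estimate that is proved independently in Section III.

### A. Notation & Preliminaries

Let $c\neq0$, and let $g\colon\mathbb R^n\to\mathbb R^{n_g}$ have a locally Lipschitz Jacobian $g'$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathcal B(w,r)$ for the closed ball in this norm. We set

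$$
\mathcal P:=\{w\mid Aw+b\le0\},\qquad \mathcal F:=\{w\in\mathcal P\mid g(w)=0\},\qquad h(w):=\|g(w)\|.
$$

All iterates lie in $\mathcal P$, so $h$ measures their infeasibility. The linearization point is denoted by $\hat w\in\mathcal F$, and $J:=g'(\hat w)$.

**Assumption 1 (Error bound at $\hat w$).** There are $\zeta,R>0$ such that

$$
\operatorname{dist}(w,\mathcal F)\le\zeta\,h(w)\qquad\text{for all } w\in\mathcal P\cap\mathcal B(\hat w,R).
$$

This condition is implied by Assumption 2 of [9], which is already imposed there for the outer iterations. It is strictly weaker than the Mangasarian–Fromovitz constraint qualification (MFCQ).

Let $L>0$ be a Lipschitz constant of $g'$ on $\mathcal B(\hat w,R)$. For $r\le R$ and $v,w\in\mathcal B(\hat w,r)$, integration along segments gives

$$
\|g(v)-g(w)-J(v-w)\|\le Lr\,\|v-w\|, \tag{2}
$$

$$
\|g(w)-J(w-\hat w)\|\le \tfrac L2\|w-\hat w\|^2. \tag{3}
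$$

Stationarity is measured by

$$
\chi(\hat w):=\max\{-c^\top d\mid Jd=0,\ \hat w+d\in\mathcal P,\ \|d\|\le1\}.
$$

By Farkas' lemma, $\chi(\hat w)=0$ if and only if $\hat w$ is a KKT point.

### B. Description of the algorithm

For a parameter $\nu\ge0$, the trial point $\bar w$ is any solution of the LP

$$
\min_{w\in\mathcal P}\;c^\top w\quad\text{s.t.}\quad\|J(w-\hat w)\|\le\nu\Delta^2,\quad\|w-\hat w\|\le\Delta. \tag{4}
$$

The choice $\nu=0$ gives the LP of [9], with the trust region imposed on all variables. The predicted reduction $m(\hat w,\Delta):=c^\top(\hat w-\bar w)$ is nondecreasing in $\Delta$. Scaling a maximizer in the definition of $\chi$ shows that

$$
m(\hat w,\Delta)\ge\chi(\hat w)\min\{\Delta,1\}. \tag{5}
$$

The acceptance test and the radius update below are those of [9].

**Algorithm 1: Outer iterations**

*Input:* $\hat w_0\in\mathcal F$, $\;0<\Delta_0\le\tilde\Delta$, $\;0<\sigma<\eta_1<\eta_2<1$, $\;0<\alpha_1<1<\alpha_2$. For $k=0,1,\dots$:

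1. Solve (4) at $(\hat w_k,\Delta_k)$ for $\bar w_k$. Set $m_k:=m(\hat w_k,\Delta_k)$ and $r_k:=\|\bar w_k-\hat w_k\|$. Stop if $m_k=0$.
2. Run Algorithm 2 from $\bar w_k$. If it returns $\tilde w_k\in\mathcal F$ with $\|\tilde w_k-\bar w_k\|<r_k/2$, set $\rho_k:=c^\top(\hat w_k-\tilde w_k)/m_k$. Otherwise set $\rho_k:=-\infty$.
3. If $\rho_k<\eta_1$, set $\Delta_{k+1}:=\alpha_1r_k$. If $\rho_k>\eta_2$ and $r_k=\Delta_k$, set $\Delta_{k+1}:=\min\{\alpha_2\Delta_k,\tilde\Delta\}$. Otherwise set $\Delta_{k+1}:=\Delta_k$.
4. If $\rho_k>\sigma$, accept $\hat w_{k+1}:=\tilde w_k$. Otherwise set $\hat w_{k+1}:=\hat w_k$.

In every case, $\Delta_{k+1}\ge\alpha_1r_k$. As in the theory of [9], $\tilde w_k$ is the exact limit of the inner iterations, so stopping tolerances are taken to be zero.

### C. Global convergence

**Assumption 2.** The level set $\mathcal F_0:=\{w\in\mathcal F\mid c^\top w\le c^\top\hat w_0\}$ is bounded, and Assumption 1 holds at each of its points.

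Cover the compact set $\mathcal F_0$ by finitely many of the balls from Assumption 1, with their radii halved. This shows that the same $\zeta,R,L$ can be used at all points of $\mathcal F_0$. Corollary 1 in Section III then provides $\Delta_{\max}\in(0,1]$ and $C>0$ with the following property. For all $\hat w\in\mathcal F_0$ and $\Delta\le\Delta_{\max}$, Algorithm 2 returns a point $\tilde w\in\mathcal F$ with

$$
\|\tilde w-\bar w\|\le C\Delta^2. \tag{6}
$$

We first bound the predicted reduction near a non-stationary point.

**Lemma 1 (Model decrease).** *Let Assumption 2 hold, and suppose that $w^*\in\mathcal F_0$ is not a KKT point. If $\nu>0$, or if MFCQ holds at $w^*$, then there are $a,D,r>0$ such that*

$$
m(\hat w,\Delta)\ge a\min\{\Delta,D\}\qquad\text{for all }\hat w\in\mathcal F_0\cap\mathcal B(w^*,r),\ \Delta>0.
$$

*Proof.* By monotonicity, it suffices to treat $\Delta\le D$. Since $\chi(w^*)>0$, there is a unit vector $d$ with $g'(w^*)d=0$, with $A_jd\le0$ for all $j$ active at $w^*$, and with $c^\top d=-2\omega<0$.

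Suppose first that MFCQ holds. After adding a small multiple of an MFCQ direction, we may assume that $A_jd<0$ for all active $j$. Since $g'(w^*)$ has full row rank, the orthogonal projection $d(\hat w)$ of $d$ onto $\ker g'(\hat w)$ is continuous at $w^*$. For small $r$ and $D$, the point $\hat w+\Delta\, d(\hat w)/\|d(\hat w)\|$ is therefore feasible in (4) and reduces the objective by at least a fixed multiple of $\Delta$.

Now let $\nu>0$. Fix $\tau\in(0,1]$ so small that

$$
z:=w^*+\tau d\in\mathcal P,\qquad 3\tau\le R,\qquad5\zeta L\tau\le1,\qquad\|c\|_1(1+5\zeta L)\tau\le\omega.
$$

Let $\hat w\in\mathcal F_0$ satisfy $\|\hat w-w^*\|\le r:=\tau^2$, and put $u:=(z-\hat w)/\tau$. Then $\|u-d\|\le\tau$ and $\|u\|\le2$. Estimate (3) at $w^*$ gives $h(z)\le L\tau^2/2$. Estimate (3) at $\hat w$ then gives $\|Ju\|\le\frac52L\tau$.

For $s\in(0,\tau]$, the point $\hat w+su$ lies in $\mathcal P$ and satisfies

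$$
h(\hat w+su)\le\tfrac52L\tau s+2Ls^2\le5L\tau s.
$$

By the error bound, some $p\in\mathcal F$ lies within distance $5\zeta L\tau s\le s$ of this point. Hence

$$
\|p-\hat w\|\le3s,\qquad c^\top(p-\hat w)\le-\omega s,\qquad\|J(p-\hat w)\|\le\tfrac L2(3s)^2,
$$

where the last estimate is (3). Set $\vartheta:=\min\{1,\sqrt{2\nu/L}\}$ and $D:=3\tau$. For $\Delta\le D$, the choice $s=\vartheta\Delta/3$ makes $p$ feasible in (4). The claim follows with $a=\omega\vartheta/3$. ∎

Given (6) and Lemma 1, the next proof follows standard trust-region arguments; see [4] and, for iteration counts of this type, [3].

**Theorem 1 (Global convergence and complexity).** *Let Assumption 2 hold. If Algorithm 1 stops, it stops at a KKT point. Moreover:*

*(a) For $\epsilon\in(0,1]$, an iterate with $\chi(\hat w_k)\le\epsilon$ is found within $O(\epsilon^{-2})$ outer iterations and Jacobian evaluations.*

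*(b) If $\nu>0$, every limit point is a KKT point.*

*(c) If $\nu=0$, every limit point is a KKT point or violates MFCQ.*

*Proof.* The first claim follows from (5). Put $K:=\|c\|_1C\max\{3,(1-\eta_1)^{-1}\}$. We claim that

$$
\Delta_k\le\Delta_{\max}\ \text{ and }\ m_k\ge K\Delta_k^2\quad\Longrightarrow\quad\rho_k\ge\eta_1\ \text{ and }\ \Delta_{k+1}\ge\Delta_k. \tag{7}
$$

Indeed, $r_k\ge m_k/\|c\|_1\ge3C\Delta_k^2$, so the test in Step 2 is passed by (6). Furthermore, $|\rho_k-1|\le\|c\|_1C\Delta_k^2/m_k\le1-\eta_1$.

(a) Suppose that $\chi(\hat w_k)>\epsilon$ for all $k<N$. If $r_k<\Delta_k$, then by convexity $\bar w_k$ also solves (4) without its last constraint. In that case $m_k\ge\chi(\hat w_k)$. Therefore $r_k\ge\min\{\Delta_k,\epsilon/\|c\|_1\}$ for all $k<N$.

By (5) and (7), the radius is not reduced when $\Delta_k\le\min\{\Delta_{\max},\epsilon/K\}$. Induction gives $\Delta_k\ge\beta\epsilon$ for $k\le N$, where

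$$
\beta:=\min\{\Delta_0,\ \alpha_1\Delta_{\max},\ \alpha_1/K,\ \alpha_1/\|c\|_1\}\le1.
$$

Each iteration with $\rho_k\ge\eta_1$ thus reduces the objective by at least $\eta_1\beta\epsilon^2$. The number $N_1$ of such iterations is $O(\epsilon^{-2})$. Every other iteration multiplies the radius by at most $\alpha_1$. Hence $\beta\epsilon\le\Delta_0\alpha_2^{N_1}\alpha_1^{N-N_1}$, which gives $N=O(\epsilon^{-2})$.

(b), (c) Suppose that a limit point $w^*$ contradicts the claim, and take $a,D,r$ from Lemma 1. An accepted step from $\hat w_k\in\mathcal B(w^*,r)$ has length at most $\frac32\Delta_k$. It reduces the objective by at least $\sigma a\min\{1,D/\tilde\Delta\}\Delta_k$. The radii and the lengths of these steps are therefore summable. Consequently, the iterates pass from $\mathcal B(w^*,r/2)$ to the complement of $\mathcal B(w^*,r)$ only finitely often, and they eventually stay in $\mathcal B(w^*,r)$.

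From then on, (7) shows that the radius is not reduced if $\Delta_k\le\Delta_*:=\min\{D,\Delta_{\max},a/K\}$. If $\Delta_k>\Delta_*$, then $\Delta_{k+1}\ge\alpha_1r_k\ge\alpha_1a\Delta_*/\|c\|_1$. So the radii are bounded away from zero, and by summability only finitely many steps are accepted. But every rejection multiplies the radius by at most $\alpha_1$, a contradiction. ∎

Part (b) removes the MFCQ exception in the convergence statements of [16] and [9]. Section IV-B shows that the exception is needed when $\nu=0$.

## III. Inner Feasibility Iterations

We now introduce the safeguarded iterations and prove their local convergence and the projection estimate. We then show that neither the hypothesis nor the contraction constant can be improved.

### A. Description of the algorithm

Fix $\hat w$, $J$, and $\Delta$. At an inner iterate $w_l\in\mathcal P$, let $\delta_l:=g(w_l)-J(w_l-\hat w)$. The parametric LP (PLP) of [9] is

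$$
\min_{w\in\mathcal P}\;c^\top w\quad\text{s.t.}\quad\delta_l+J(w-\hat w)=0,\quad\|w-\hat w\|\le\Delta. \tag{8}
$$

Its equality constraint can be written as $g(w_l)+J(w-w_l)=0$. Problem (8) may be infeasible, or its solution may lie far from $w_l$. In these cases we solve the elastic problem

$$
\min_{w\in\mathcal P}\;\|g(w_l)+J(w-w_l)\|+\kappa\Delta\,\|w-w_l\|. \tag{9}
$$

With two additional scalar variables, (9) is an LP. It always has a solution, and only its right-hand side changes with $l$.

**Algorithm 2: Safeguarded feasibility iterations**

*Input:* $w_0\in\mathcal P$ and arbitrary parameters $\kappa>0$, $\gamma\ge0$. For $l=0,1,\dots$:

1. If $h(w_l)=0$, return $\tilde w:=w_l$.
2. Solve (8). If a solution $v$ is found and $\|v-w_l\|\le\gamma h(w_l)$, set $w_{l+1}:=v$. We call this a *PLP step*.
3. Otherwise, let $w_{l+1}$ be any solution of (9). We call this an *elastic step*.
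4. If $h(w_{l+1})>h(w_l)/2$, abort.

If the loop is infinite, return $\tilde w:=\lim_l w_l$.

Each iteration evaluates $g$ once and evaluates no derivatives. The constants $\zeta$ and $L$ need not be known. For $\gamma=0$, Step 2 can be skipped.

Comparing with $w=w_l$ in (9) shows that every step has length at most $\max\{\gamma,(\kappa\Delta)^{-1}\}\,h(w_l)$. Hence the limit exists and is feasible whenever the algorithm does not abort. A sequence that stops in Step 1 is regarded as constant from then on.

### B. Local convergence of feasibility iterations

For $\varepsilon\in(0,1]$, define $L_\varepsilon:=(1+\varepsilon)L$ and

$$
\Gamma:=\max\Big\{\gamma,\ \zeta\Big(1+\frac{L_\varepsilon}{\kappa}\Big)\Big\},\qquad
\Lambda:=\max\Big\{\gamma L_\varepsilon,\ \zeta(\kappa+L_\varepsilon)\max\Big\{1,\frac{L_\varepsilon}{\kappa}\Big\}\Big\}.
$$

These constants satisfy $\Gamma\ge\zeta$ and $\Gamma L_\varepsilon\le\Lambda$. The following is our main result.

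**Theorem 2 (Local linear convergence under an error bound).** *Let Assumption 1 hold at $\hat w\in\mathcal F$, and let*

$$
0<\Delta\le\min\Big\{\frac R{1+\varepsilon},\frac1{4\Lambda}\Big\},\qquad w_0\in\mathcal P\cap\mathcal B(\hat w,\Delta),\qquad h(w_0)\le\frac{\varepsilon\Delta}{2\Gamma}.
$$

*Then, for every choice of LP solutions, Algorithm 2 does not abort and its iterates converge to a point $\tilde w\in\mathcal F$. For all $l\ge0$,*

$$
h(w_{l+1})\le\Lambda\Delta\,h(w_l), \tag{10}
$$

$$
\|w_l-\tilde w\|\le2\Gamma\,h(w_l), \tag{11}
$$

$$
\|w_{l+1}-\tilde w\|\le\frac{4\Gamma\Lambda}{\zeta}\,\Delta\,\|w_l-\tilde w\|. \tag{12}
$$

*If $\kappa=L$ and $\gamma\le2\zeta$, then $\Lambda=(1+\varepsilon)(2+\varepsilon)\zeta L$.*

*Proof.* Write $h_l:=h(w_l)$ and $d_l:=w_{l+1}-w_l$. Put $\mu:=L_\varepsilon\Delta$, $\theta:=\kappa\Delta$, and $q:=\Lambda\Delta\le\frac14$. We show by induction that

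$$
\|d_l\|\le\Gamma h_l\qquad\text{and}\qquad h_{l+1}\le qh_l. \tag{13}
$$

Suppose that (13) holds for all indices below $l$. Then

$$
\|w_l-w_0\|+\Gamma h_l\le\Gamma\sum_{j=0}^lh_j\le2\Gamma h_0\le\varepsilon\Delta.
$$

So $\mathcal B(w_l,\Gamma h_l)\subset\mathcal B(\hat w,(1+\varepsilon)\Delta)$, and (2) gives

$$
\|g(w_l+d)-g(w_l)-Jd\|\le\mu\|d\|\qquad\text{whenever }\|d\|\le\Gamma h_l. \tag{14}
$$

For a PLP step, we have $\|d_l\|\le\gamma h_l\le\Gamma h_l$ and $g(w_l)+Jd_l=0$. Thus (14) yields

$$
h_{l+1}\le\mu\|d_l\|\le\mu\gamma h_l\le qh_l. \tag{15}
$$

For an elastic step, let $p$ be a point of $\mathcal F$ nearest to $w_l$, and put $e_l:=\|p-w_l\|$. The error bound gives $e_l\le\zeta h_l\le\Gamma h_l$. Since $g(p)=0$, estimate (14) shows that $\|g(w_l)+J(p-w_l)\|\le\mu e_l$. Comparing $w_{l+1}$ with $p$ in (9), we obtain

$$
\|g(w_l)+Jd_l\|+\theta\|d_l\|\le(\mu+\theta)e_l.
$$

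In particular, $\|d_l\|\le(1+\mu/\theta)\zeta h_l\le\Gamma h_l$. Therefore (14) also applies to $d_l$, and

$$
h_{l+1}\le\|g(w_l)+Jd_l\|+\mu\|d_l\|\le\max\Big\{1,\frac\mu\theta\Big\}(\mu+\theta)\,e_l\le\frac q\zeta\,e_l\le qh_l. \tag{16}
$$

This proves (13) and (10), and it shows that the algorithm does not abort. Summing the bounds on $\|d_l\|$ shows that the iterates converge and that (11) holds. The limit lies in $\mathcal P$ and has zero residual, so it is feasible.

To prove (12), let $a_l:=\|w_l-\tilde w\|$. For an elastic step, (11), (16), and $e_l\le a_l$ give $a_{l+1}\le(2\Gamma q/\zeta)\,a_l$. For a PLP step, (11) and (15) give

$$
a_{l+1}\le2\Gamma\mu\,(a_l+a_{l+1})\le2q\,(a_l+a_{l+1}),
$$

and hence $a_{l+1}\le4qa_l$. Since $\Gamma\ge\zeta$, both estimates imply (12). The last claim follows from the definition of $\Lambda$. ∎

All constants are determined by $\zeta,L,R$ and the parameters $\kappa,\gamma,\varepsilon$. In particular, no condition number of an LP basis enters. The proof does not use the trust-region constraint in (8). It therefore also applies when that constraint is imposed only on the non-slack variables, as in [9], provided $\Delta$ in the theorem bounds $\|w_0-\hat w\|$.

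### C. Projection ratio

The next result supplies estimate (6). It also extends [9, Theorem 3] to the present setting.

**Corollary 1 (Uniform projection ratio).** *Let Assumption 1 hold at $\hat w$, and let*

$$
0<\Delta\le\min\Big\{\frac R{1+\varepsilon},\ \frac1{4\Lambda},\ \frac{\varepsilon}{\Gamma(2\nu+L)}\Big\}.
$$

*Then Theorem 2 applies to every solution $w_0=\bar w$ of (4), and*

$$
\|\tilde w-\bar w\|\le\Gamma\big(2\nu\Delta^2+L\|\bar w-\hat w\|^2\big)\le\Gamma(2\nu+L)\Delta^2.
$$

*For $\nu=0$, the projection ratio $\|\tilde w-\bar w\|/\|\bar w-\hat w\|$ is thus at most $\Gamma L\|\bar w-\hat w\|$.*

*Proof.* By (3), $h(\bar w)\le\nu\Delta^2+\frac L2\|\bar w-\hat w\|^2\le\varepsilon\Delta/(2\Gamma)$. Now apply (11) with $l=0$. ∎

As $\Delta\to0$, we may take $\varepsilon$ proportional to $\Delta$. For $\kappa=L$ and $\gamma\le2\zeta$, the factor in (10) then becomes

$$
\big(2+O(\Delta)\big)\,\zeta L\Delta. \tag{17}
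$$

### D. Necessity of the error bound

We call $w\in\mathcal P$ a *stalling point* if $h(w)>0$ and

$$
\|g(w)+J(v-w)\|\ge h(w)\qquad\text{for all }v\in\mathcal P.
$$

Any method whose steps must reduce this linearized residual breaks down at such a point.

The last implication below uses the classical slope criterion for error bounds [1]; see also the subdifferential characterization in [12]. Because $J$ is fixed, only finitely many directions are needed. Thus, in contrast to [11], we assume neither a uniform decrease nor a bound on the step.

**Theorem 3 (Characterization of local convergence).** *For $\hat w\in\mathcal F$, the following are equivalent.*

*(i) Assumption 1 holds at $\hat w$.*

*(ii) For some $\Delta>0$, Algorithm 2 returns a feasible point from every $w_0\in\mathcal P$ sufficiently close to $\hat w$.*

*(iii) Some neighborhood of $\hat w$ contains no stalling point.*

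*Proof.* Theorem 2 shows that (i) implies (ii). At a stalling point $w_l$, problem (8) is infeasible and the only solution of (9) is $w_l$. The iteration cannot move, so (ii) implies (iii).

Suppose that $\mathcal B(\hat w,r)$ contains no stalling point. To each infeasible $w\in\mathcal P\cap\mathcal B(\hat w,r)$ we assign the sets

$$
S(w):=\{(i,s)\mid s\in\{-1,1\},\ sg_i(w)=h(w)\},\qquad I(w):=\{j\mid A_jw+b_j=0\}.
$$

There is $v\in\mathcal P$ with $\|g(w)+J(v-w)\|<h(w)$. The unit vector $u:=(v-w)/\|v-w\|$ then satisfies

$$
sJ_iu<0\quad\text{for }(i,s)\in S(w),\qquad A_ju\le0\quad\text{for }j\in I(w),
$$

where $J_i$ and $A_j$ denote rows. These conditions depend on $w$ only through the pair $(S(w),I(w))$, and only finitely many pairs occur. Fix one $u$ for each pair. Then there is $a>0$ such that all the numbers $sJ_iu$ above are at most $-3a$.

Reduce $r$ so that $\|g'(w)-J\|\le a$ on $\mathcal B(\hat w,r)$. At every infeasible $w\in\mathcal P\cap\mathcal B(\hat w,r)$, we now have a unit direction $u$ that is feasible for $\mathcal P$ and has directional derivative

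$$
h'(w;u)=\max_{(i,s)\in S(w)}s\,g_i'(w)u\le-2a. \tag{18}
$$

Let $w\in\mathcal P$ be so close to $\hat w$ that $\|w-\hat w\|+h(w)/a<r$. Let $p$ minimize $h(\cdot)+a\|\cdot-w\|$ over the compact set $\mathcal P\cap\mathcal B(\hat w,r)$. Comparison with $w$ gives $\|p-w\|\le h(w)/a$, so $p$ lies in the interior of the ball. If $p$ were infeasible, (18) at $p$ would contradict its minimality. Hence $p\in\mathcal F$, and (i) holds with $\zeta=1/a$. ∎

Theorem 3 concerns all starting points near $\hat w$. An individual trial point may of course be feasible even when the error bound fails.

### E. Relation to strong regularity

Strong regularity requires (8) to be solvable for all small $\delta_l$. It therefore implies Robinson's constraint qualification

$$
0\in\operatorname{int}J(\mathcal P-\hat w), \tag{19}
$$

which also follows from MFCQ. Under (19), the original iteration converges once ties are broken suitably.

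We use the following result of Mangasarian and Shiau [13]. For an LP with fixed cost vector and constraint matrix, there is a constant $H$ with this property: if the LP is solvable for two right-hand sides $f$ and $f'$, then each solution for $f$ lies within distance $H\|f-f'\|$ of a solution for $f'$.

**Corollary 2 (Original iterations without strong regularity).** *Let (19) hold and let $\nu=0$. Among the solutions of (8), always select one nearest to $w_l$. Then Assumption 1 holds at $\hat w$. Moreover, there is $H$ such that, for $\gamma\ge H$ and all sufficiently small $\Delta$, Algorithm 2 started at $\bar w$ takes only PLP steps and satisfies (10)–(12).*

*Proof.* By (19) and convexity, there is $\omega>0$ with

$$
\mathcal B(0,\omega\Delta)\subset J\big((\mathcal P-\hat w)\cap\mathcal B(0,\Delta)\big)\qquad\text{for all }\Delta\in(0,1].
$$

For small $\Delta$ and every $w_l\in\mathcal B(\hat w,\Delta)$, estimate (3) gives $\|\delta_l\|\le L\Delta^2/2\le\omega\Delta$. So (8) is solvable. Hence there are no stalling points near $\hat w$, and Theorem 3 gives Assumption 1.

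Take $H$ from [13]. It does not depend on $\Delta$, which enters only the right-hand side of (8). Set $\delta_{-1}:=0$. By induction, $w_l$ solves (8) with parameter $\delta_{l-1}$, and therefore $\delta_l-\delta_{l-1}=g(w_l)$. The nearest solution for $\delta_l$ lies within $Hh(w_l)$ of $w_l$ and passes the test in Step 2. Corollary 1 completes the proof. ∎

Under strong regularity the solution of (8) is unique, so these are exactly the iterates of [9], and (12) recovers [9, Theorem 2]. The constant $H$, however, need not be locally bounded in $\hat w$. Section IV-A shows the consequence.

### F. Optimality of the contraction constant

We show that the constant $2$ in (17) cannot be reduced by any other use of the same data. The factor is analogous to the gap between radius and diameter of information in optimal recovery [15].

**Theorem 4 (Lower bound).** *For every integer $p\ge3$, there are $p$ problems of the form (1) that share $c$, $\mathcal P$, the feasible point $\hat w=0$, and $J$, and that have the following properties.*

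*(a) For every $R\in(0,\frac13]$, Assumption 1 holds with $\zeta=1+R$, and one may take $L=1$.*

*(b) For $\nu=0$ and $\Delta\le\frac16$, all problems have the same unique solution $\bar w$ of (4) and the same value $g(\bar w)\ne0$.*

*(c) For every $\varepsilon\in(0,1]$ and every $w\in\mathcal P$ with $\|w-\bar w\|\le\varepsilon\Delta$, at least one of the problems satisfies*

$$
h(w)\ge2\Big(1-\frac1p\Big)\frac{(1-\varepsilon)^3}{1+2\Delta}\,\Delta\,h(\bar w).
$$

*Proof.* Let $w=(x_1,x_2,y)\in\mathbb R^{2+p}$, and put $t:=(x_1+x_2)/2$ and $s:=(x_1-x_2)/2$. Then $\|w\|=\max\{|t|+|s|,\|y\|\}$. The objective is $-t$, and $\mathcal P:=\{w\mid\mathbf 1^\top y=0\}$.

For $i=1,\dots,p$, let $\mathbf e_i\in\mathbb R^p$ be the $i$-th unit vector, and set $v_i:=\mathbf 1-2\mathbf e_i$ and $a_i:=2\mathbf e_i-\frac2p\mathbf 1$. With $\psi:=s-t^2/2$, define

$$
g^{(i)}(w):=\begin{pmatrix}\psi\\ y+ts\,v_i-\frac12\big(1-\frac2p\big)t^3\,\mathbf 1\end{pmatrix}
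=\begin{pmatrix}\psi\\ y-\frac12t^3a_i+t\psi\,v_i\end{pmatrix}. \tag{20}
$$

In every problem, $Jd=(d_s,d_y)$.

(a) The second derivative of each component, applied to directions $d$ and $d'$, is either

$$
-d_td'_t\qquad\text{or}\qquad\pm(d_td'_s+d_sd'_t)-3\big(1-\tfrac2p\big)t\,d_td'_t.
$$

For $|t|\le\frac13$, both are bounded in absolute value by $(|d_t|+|d_s|)(|d'_t|+|d'_s|)\le\|d\|\|d'\|$. So $L=1$ is admissible.

Since $\mathbf 1^\top a_i=0$, the point with $(t,s,y)$-coordinates $(t,t^2/2,t^3a_i/2)$ is feasible for problem $i$. By (20), its distance from $w$ is

$$
\max\{|\psi|,\|y-\tfrac12t^3a_i\|\}\le(1+|t|)\,h(w).
$$

(b) The solution of (4) is $t=\Delta$, $s=0$, $y=0$. There $g^{(i)}(\bar w)=-\frac12\big(\Delta^2,(1-\frac2p)\Delta^3\mathbf 1\big)$ for all $i$, and $h(\bar w)=\Delta^2/2$.

(c) We have $(1-\varepsilon)\Delta\le t\le2\Delta$. Since $\mathbf 1^\top y=0$, there is an index $i$ with $y_i\le0$. In problem $i$, the $i$-th entry of the second block of (20) is $y_i-(1-\frac1p)t^3-t\psi$. Using $|\psi|\le h(w)$, we obtain

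$$
h(w)\ge\big(1-\tfrac1p\big)t^3-t\,h(w).
$$

Thus $h(w)\ge(1-\frac1p)t^3/(1+t)$, and the claim follows from the bounds on $t$. ∎

Consider any deterministic rule that computes a first correction $w_1\in\mathcal P$, of length $o(\Delta)$, from $c,\mathcal P,\hat w,J,\Delta,\bar w,g(\bar w)$ and the constants $\zeta,L,R$. It returns the same point for all $p$ problems. Taking $p$ large, $R$ small, and $\Delta\to0$ shows that it cannot guarantee a factor $C_0\zeta L\Delta$ with a universal $C_0<2$. This bound concerns guarantees that hold at every step. It does not exclude faster later steps for methods with memory.

In all these problems, (8) is infeasible at $\bar w$ for every $\Delta>0$, since it requires $y=\frac12(1-\frac2p)\Delta^3\mathbf 1$. The iterations of [9] and [8] therefore cannot take a single step, whereas Theorem 2 applies.

## IV. Illustrative Examples

Two examples show why the safeguard and the relaxation in (4) are needed. Both can be solved by hand.

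### A. Failure of the original iterations under LICQ

Consider

$$
\min_{x,u,v}\;-u-v\quad\text{s.t.}\quad u-v+u\big(x-\tfrac12u^2\big)=0,\quad|x|\le2,\quad|u|\le2. \tag{21}
$$

The feasible set is compact, and LICQ holds at each of its points. The error bound holds with $\zeta=1$, because one can solve the equation for $v$. Let $w(t):=(t^2/2,t,t)$.

By *original FSLP* we mean Algorithms 1 and 2 of [9] with zero tolerances and exact inner limits. We use the parameters chosen there, $\Delta_0=1$, $\alpha_1=\frac14$, $\alpha_2=2$, and any $\tilde\Delta\ge1$.

**Theorem 5 (Convergence to a non-stationary point).** *Started at $w(-\frac15)$, original FSLP applied to (21) converges to a point that is not a KKT point. Strong regularity holds at every iterate.*

*Proof.* Let $\hat w=w(t)$ with $-\frac15\le t<0$, and let $\Delta\le1$. Then $J=(t,1-t^2,-1)$, and the bounds on $x$ and $u$ are inactive in the trust region. In terms of $d=w-\hat w$, problem (8) with parameter $\delta$ reads

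$$
\max\;d_u+d_v\quad\text{s.t.}\quad d_v=\delta+td_x+(1-t^2)d_u,\quad\|d\|\le\Delta.
$$

Put $z:=d_x-t\Delta$, $\;z_-:=-(1-|t|)\Delta$, and $z_+:=(1+|t|)\Delta$. We need two cases.

- If $z_-\le\delta/|t|\le z_+$, the unique solution has $d_u=d_v=\Delta$ and $z=\delta/|t|$. This proves strong regularity at $\hat w$, with Lipschitz constant $1/|t|$.
- If $-\frac32\Delta\le\delta<|t|z_-$, write the objective as $\delta+td_x+(2-t^2)d_u$. Its unique maximizer over $|d_x|,|d_u|\le\Delta$ has $d_u=\Delta$ and $z=z_-$. The resulting $d_v$ lies in $[-\Delta/2,\Delta)$, so this is the solution.

At any point with $d_u=\Delta$, a direct calculation gives

$$
g(w)=\Delta-d_v+(t+\Delta)\big(z-\tfrac12\Delta^2\big),\qquad g(w)-Jd=\Delta z-\tfrac12(t+\Delta)\Delta^2.
$$

For $z_l\in[z_-,\Delta^2/2]$, it follows that $-\frac32\Delta\le\delta_l\le|t|\Delta^2/2$, so one of the two cases applies. The inner iterations are therefore

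$$
z_0=0,\qquad z_{l+1}=\max\Big\{\frac{\Delta^2}2+\frac\Delta{|t|}\Big(z_l-\frac{\Delta^2}2\Big),\ z_-\Big\}.
$$

If $\Delta<|t|$, then $z_l$ increases to $\Delta^2/2$, and the inner iterates converge to $w(t+\Delta)$.

If $\Delta>|t|$, then $z_l$ decreases, reaches $z_-$ after finitely many steps, and stays there. All earlier iterates have $d_v=\Delta$ and $z_l\le0$, so they are infeasible. The iterates with $z_l=z_-$ satisfy $\|w_l-\bar w\|\ge\frac45\Delta$, while $\|\bar w-\hat w\|_2=\Delta\sqrt{2+t^2}<\frac32\Delta$. Their projection ratio exceeds $\frac12$ in both the Euclidean and the maximum norm, so the step is rejected.

Since $\|\bar w-\hat w\|=\Delta$, each radius update multiplies $\Delta$ by $\frac14$, $1$, or $2$. An increase occurs only when $\Delta<|t|\le\frac15$. By induction, every $\Delta_k$ is a power of two not exceeding $1$, and $\hat w_k=w(t_k)$ with $t_k+\frac15$ a dyadic rational. In particular, $\Delta_k=|t_k|$ never occurs. Early termination heuristics only cause further rejections and do not affect this argument.

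The numbers $t_k$ are thus negative and nondecreasing, and they converge to some $t^*\in[-\frac15,0]$. At $w(t^*)$, the direction $(t^*,1,1)$ lies in the kernel of the Jacobian and decreases the objective. So $w(t^*)$ is not a KKT point. ∎

Problem (21) satisfies Assumptions 1 and 2 of [9]. The global convergence statement [9, Theorem 1] therefore does not hold when the correction is computed by the original inner iterations. This does not contradict [16], where a suitable correction is taken to be available for uniformly small radii. Nor does it contradict the pointwise Theorem 2 of [9]: the admissible radius is at most $|t|$, and strong regularity fails at $w(0)$. With Algorithm 2 above, Theorem 1 shows that every limit point for (21) is a KKT point, even for $\nu=0$.

### B. The role of the relaxed outer problem

Consider minimizing $x$ subject to $s-x^2=0$, $s\ge0$, and $x\ge-1$. Assumption 2 holds with $\zeta=1$, and no feasible point with $x\ge0$ is a KKT point.

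Let $\nu=0$. At $(x,x^2)$ with $0<x\le\frac12$, problem (4) forces $d_s=2xd_x$ and $d_x\ge-x/2$. Hence $r_k\le x/2$, and an accepted step leads to a first coordinate in $(x/4,x)$. The iterates never leave the region $x>0$, so their limit is not a KKT point. The MFCQ exception in Theorem 1(c) is therefore needed, and any $\nu>0$ removes it.

## V. Conclusion

We showed that a local error bound is necessary and sufficient for the local convergence of safeguarded feasibility iterations with a fixed Jacobian. The rate is proportional to the trust-region radius, is uniform in the linearization point, and has an optimal leading constant for $\kappa=L$ and $\gamma\le2\zeta$. The uniformity gives FSLP a global convergence guarantee that the original iterations do not provide. The outer analysis uses exact inner limits; the effect of positive tolerances and the practical performance of the safeguard were not studied here.
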